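\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bO}{\boldsymbol{\mathcal{O}}}
\newcommand{\by}{\boldsymbol{y}}
\begin{document}
\begin{frontmatter}

\title{A separation principle for safe control in convex uncertain environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers a linear system with bounded inputs whose polyhedral constraints are shifted by an uncertain environment. The environment does not react to the system, and its possible trajectories form a convex set. We prove that if any causal controller is safe over a finite horizon, then so is one that consists of affine filters and a nonlinear part that depends only on the system. The number of filters is independent of the environment, and for polytopic environments one linear program computes them. An analogous result holds for arbitrary dynamics with finitely many inputs among compact convex obstacles. For a fixed stabilizable linear system with bounded constraints, and at a loss $\delta$ in the constraint margin, the design takes time polynomial in the size of the environment and the length of the mission. It also covers infinite missions in stationary environments, without a terminal region. The number of filters is doubly exponential in the horizon or in $1/\delta$, and we show that this is unavoidable for linear systems.
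\end{abstract}

\begin{keyword}
Model Predictive Control, Time-Varying Constraints, Separation Principle
\end{keyword}

\end{frontmatter}

\section{Introduction}
Autonomous vehicles and collaborative robots must satisfy constraints that are set by other agents. These constraints move, and only a set of possible motions is known in advance. Many model predictive control (MPC) schemes plan one trajectory or tube that is admissible for all predicted motions \citep{Liu19,Soloperto19,Batkovic23}. This is impossible when two predicted constraint sets are disjoint. \cite{Nair22} and \cite{Buschermoehle24} therefore let the planned inputs depend affinely on the future environment, in the manner of disturbance feedback \citep{Goulart06}. The latter prove recursive feasibility for polytopic predictions, provided that a fixed terminal region is admissible for every environment state at the end of the horizon. They obtain convergence to the origin for a worst-case cost, which they consider too expensive to minimize in many cases.

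This leaves a basic question open. Given a system and a prediction, is there a safe controller at all, and how complicated must it be? Affine feedback can fail where a simple nonlinear feedback is safe, see Section~\ref{sec:ex}. Lifted decision rules \citep{Georghiou15} reduce this gap but are not exact in general. Exact methods use dynamic programming on the joint state \citep{Bertsekas71,Bemporad03} or trees of extreme scenarios \citep{Scokaert98}. Their effort can grow exponentially with the dimension of the environment, and the general problem is hard already for two stages \citep{BenTal04,Poss26}. In applications, however, the controlled system is often small, while the environment contains many agents.

In this work, we show that the dimension of the environment is not the obstruction, provided that its trajectories form a convex set and do not depend on the input. We apply affine environment feedback to the right-hand sides of a fixed family of inequalities instead of to the input. The resulting design is convex and loses nothing against arbitrary causal controllers. Our contributions are as follows.
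\begin{itemize}
\item For linear systems with bounded inputs and polyhedral constraints, finite-horizon safety is equivalent to the existence of $K$ affine functions of the measurements that satisfy robust linear inequalities. The number $K$ does not depend on the environment (Theorem~\ref{thm:sep}). For polytopic predictions and polyhedral costs, this gives exact min-max MPC by linear programming.
\item An analogous equivalence holds for arbitrary dynamics with finitely many inputs among compact convex obstacles (Theorem~\ref{thm:obs}).
\item For a fixed stabilizable linear system with bounded constraints and a polytopic environment, a loss $\delta$ in the margin makes the design polynomial in the mission length as well. In stationary environments, the mission may be infinite and the constraint sets may remain non-intersecting forever (Theorem~\ref{thm:long}).
\item For linear systems, $K$ must in general be doubly exponential in the horizon or in $1/\delta$, as in our bounds (Theorem~\ref{thm:low}).
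\end{itemize}

The closest ideas we know are the following. \cite{Zhen18} remove adjustable variables from robust programs by Fourier--Motzkin elimination, which also generates our inequalities. Affine estimators of a linear functional are optimal on convex sets \citep{Sukharev86}, and \cite{Foucart25} extends this to maxima of linear functionals and sup-affine estimators. Theorem~\ref{thm:sep} is a closed-loop, multistage counterpart of these static results. Our separation steps also resemble the tree interpolation of \cite{Farzan18} for arithmetic games. Theorem~\ref{thm:long} uses the averaging of staggered plans from \cite{Lin12} and the error feedback of tube MPC \citep{Langson04}.

\subsection{Notation}
We write $\mathbb{Z}_{[a,b]}$ for the integers from $a$ to $b$, $[x]_j$ for the $j$-th entry of a vector, and $\operatorname{supp}\lambda$ for the indices of the nonzero entries of $\lambda$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\mathbf{1}$ is the vector of ones. In receding-horizon operation, $x(k)$ is an actual value and $x_{i|k}$ a prediction made at time $k$. Statements on running time refer to rational data and to polytopes given by inequalities.

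\section{Preliminaries and setup}
\subsection{Problem formulation}
Consider the linear system
\begin{equation}
x_{k+1}=A_kx_k+B_ku_k,\qquad k\in\mathbb{Z}_{[0,N-1]},\label{eq:sys}
\end{equation}
with known initial state $x_0\in\mathbb{R}^{n_x}$ and at most $m_x\geq1$ inputs per step. It is subject to at most $\nu$ constraints per step,
\begin{equation}
F_kx_k+E_ku_k\leq b_k(\bo).\label{eq:con}
\end{equation}
We refer to the matrices $A_k,B_k,F_k,E_k$ as the \emph{plant}. The vector $\bo$ is the trajectory of the environment, and it is only known to lie in a set $\bO$. Before choosing $u_k$, the controller measures $y_k(\bo)\in\mathbb{R}^{n_y}$. We write $\by_k=(y_0,\dots,y_k)$ and $\mathcal{Y}_k=\{\by_k(\bo)\,|\,\bo\in\bO\}$.

\begin{assum}\label{as:env}
The set $\bO$ is a nonempty convex subset of a finite-dimensional space, and the maps $b_k$ and $y_k$ are affine.
\end{assum}
\begin{assum}\label{as:inp}
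The constraints bound the input, i.e., $E_ku\leq0$ implies $u=0$.
\end{assum}

A \emph{policy} is any sequence of maps $u_k=\pi_k(\by_k)$. No regularity is required. A policy \emph{keeps the margin} $\varepsilon\geq0$ if \eqref{eq:con} holds with $b_k(\bo)-\varepsilon\mathbf{1}$ in place of $b_k(\bo)$, for all $k$ and all $\bo\in\bO$. It is \emph{safe} if it keeps the margin $0$. A \emph{feature} at time $k$ is a scalar affine function of $\by_k$.

\begin{rem}
In \citep{Buschermoehle24}, the environment obeys $o^+=To+Sv$ with polytopic bounds on $o$ and $v$. Stacking these variables into $\bo$ gives a polytope $\bO$, with $y_k=o_k$ and $b_k=g-Go_k$. Input constraints are rows of \eqref{eq:con}, and a terminal constraint is a set of rows at $k=N-1$. Additive disturbances, an uncertain initial state and noisy output measurements are covered as well. By superposition, their effect on the state can be moved into $b_k$, and the known effect of the inputs can be subtracted from the outputs \citep{BenTal06}.
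\end{rem}

\subsection{Optimal control problem}
We first construct a \emph{template} from the plant alone. For each $k$, it consists of a finite set $\mathcal{I}_k$ of \emph{rows} and a finite set $\Lambda_k$ of \emph{combinations}. A row $i\in\mathcal{I}_k$ stands for an expression $f_i^\top x_k+e_i^\top u_k$. Let $\mathcal{P}_k$ index the rows of $F_kx_k+E_ku_k$, and set $\mathcal{I}_{N-1}=\mathcal{P}_{N-1}$. Given $\mathcal{I}_k$, let $\Lambda_k$ contain one generator of each extreme ray of the pointed cone
\begin{equation}
\Big\{\lambda\geq0\,\Big|\,\sum_{i\in\mathcal{I}_k}[\lambda]_ie_i=0\Big\},\label{eq:cone}
\end{equation}
and put $h_\lambda=\sum_i[\lambda]_if_i$. For $k\geq1$, define $\mathcal{I}_{k-1}=\mathcal{P}_{k-1}\cup\Lambda_k$, where $\lambda\in\Lambda_k$ is the row with
\begin{equation}
f_\lambda^\top x_{k-1}+e_\lambda^\top u_{k-1}=h_\lambda^\top(A_{k-1}x_{k-1}+B_{k-1}u_{k-1}).\label{eq:row}
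\end{equation}
All sets $\mathcal{P}_k$ and $\Lambda_k$ are regarded as disjoint.

A \emph{chain} of stage $k$ is a sequence $\tau=(i_{-1},i_0,\dots,i_k)$ with $i_{j-1}\in\Lambda_j$ and $i_j\in\operatorname{supp}i_{j-1}$ for all $j\in\mathbb{Z}_{[0,k]}$. The chains $\tau=(\lambda)$ with $\lambda\in\Lambda_0$ have stage $-1$ and are called \emph{roots}. Let $K$ be the number of chains that are not roots.

To each root $(\lambda)$ we assign the constant $\theta_{(\lambda)}=h_\lambda^\top x_0$. To each chain of stage $k\geq0$ we assign a feature $\theta_\tau=L_\tau\by_k+l_\tau$. The coefficients $L_\tau,l_\tau$ are the decision variables. We require, for all $\bo\in\bO$,
\begin{subequations}\label{eq:lp}
\begin{align}
\theta_\tau&\leq\sum_{j\in\operatorname{supp}\lambda}[\lambda]_j\theta_{(\tau,j)}&&\text{if $\tau$ ends in a combination $\lambda$,}\label{eq:lpa}\\
\theta_\tau&\leq[b_k(\bo)]_i&&\text{if $\tau$ ends in $i\in\mathcal{P}_k$.}\label{eq:lpb}
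\end{align}
\end{subequations}
At time $k$, the controller evaluates
\begin{equation}
z_i=\max\{\theta_\tau\,|\,\tau\text{ ends in }i\},\qquad i\in\mathcal{I}_k,\label{eq:max}
\end{equation}
and applies any input that satisfies
\begin{equation}
f_i^\top x_k+e_i^\top u_k\leq z_i\qquad\forall i\in\mathcal{I}_k,\label{eq:ctrl}
\end{equation}
for example the one of least Euclidean norm. The environment enters \eqref{eq:max}--\eqref{eq:ctrl} only through the values of the features.

For each $\bo$, the conditions \eqref{eq:lp} are linear in the coefficients and in $x_0$. They consist of at most $2K$ robust inequalities. If $\bO=\{\bo\,|\,W\bo\leq w\}$, then $a^\top\bo\leq a_0$ holds on $\bO$ if and only if $W^\top\mu=a$ and $w^\top\mu\leq a_0$ for some $\mu\geq0$. Hence \eqref{eq:lp} is a linear program (LP) with at most $2K$ such multiplier vectors.

For receding-horizon operation, let the plant be time-invariant, $y_i=o_{i|k}$ and $b_i=g-Go_{i|k}$. Let $\bO_k$ be the polytope of trajectories $(o_{0|k},\dots,o_{N|k})$ predicted at time $k$, with $o_{0|k}=o(k)$. We consider
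\begin{equation}
J^*(k)=\min_{\pi}\sup_{\bo\in\bO_k}\;V_f(x_{N|k})+\sum_{i=0}^{N-1}\ell(x_{i|k},u_{i|k}),\label{eq:ocp}
\end{equation}
where $\pi$ ranges over all safe policies from $x(k)$ that ensure $x_{N|k}\in\mathcal{X}_f$. The terminal region $\mathcal{X}_f$ is a polytope, and $\ell$ and $V_f$ are nonnegative, convex and piecewise affine. The first input of a minimizer is applied.

\section{Main Results}
We begin with two auxiliary results. The first is a form of Fenchel duality \citep{Rockafellar70}. It is proved in the appendix.

\begin{lem}\label{lem:split}
\emph{(Splitting)} Let $\zeta_1,\dots,\zeta_q$ be real-valued convex functions on a nonempty convex set $\mathcal{Y}\subseteq\mathbb{R}^d$, and let $c_1,\dots,c_q>0$. If $\theta$ is affine and $\theta\leq\sum_jc_j\zeta_j$ on $\mathcal{Y}$, then there are affine functions $\theta_j$ with $\theta_j\leq\zeta_j$ and $\theta=\sum_jc_j\theta_j$ on $\mathcal{Y}$.
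\end{lem}

\begin{lem}\label{lem:size}
\emph{(Size of the template)} Let Assumption~\ref{as:inp} hold. Then every row is the end of a chain, and
\begin{equation}
K\leq(4\nu)^{(m_x+1)^N}.\label{eq:K}
\end{equation}
\end{lem}
\begin{pf}
By Assumption~\ref{as:inp}, the vectors $e_j$, $j\in\mathcal{P}_k$, positively span the input space. Hence, for each $i\in\mathcal{I}_k$, the cone \eqref{eq:cone} contains a vector with positive $i$-th entry, and so does $\Lambda_k$. Induction on $k$ gives the first claim.

Let $q=m_x+1\geq2$. An extreme ray of \eqref{eq:cone} is determined by its support, which has at most $q$ elements. Thus $|\Lambda_k|\leq|\mathcal{I}_k|^q$ and
\begin{equation*}
|\mathcal{I}_{k-1}|+\nu\leq|\mathcal{I}_k|^q+2\nu\leq(|\mathcal{I}_k|+\nu)^q.
\end{equation*}
Since $|\mathcal{I}_{N-1}|\leq\nu$, there are at most $(2\nu)^{q^N}$ roots. Each has at most $q+\dots+q^N\leq2q^N\leq2^{q^N}$ proper extensions. $\hfill\square$
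\end{pf}

\begin{thm}\label{thm:sep}
\emph{(Separation principle)} Let Assumptions~\ref{as:env} and \ref{as:inp} hold. A safe policy from $x_0$ exists if and only if \eqref{eq:lp} is feasible. Moreover, along every trajectory $\bo$ at which given features satisfy \eqref{eq:lp}, the conditions \eqref{eq:ctrl} are recursively feasible and imply \eqref{eq:con}.
\end{thm}
\begin{pf}
\emph{Part I (Sufficiency):} Fix $\bo$ at which \eqref{eq:lp} holds. The numbers $z_i$ are well defined by Lemma~\ref{lem:size}. By the Farkas lemma, \eqref{eq:ctrl} has a solution $u_k$ if and only if
\begin{equation}
h_\lambda^\top x_k\leq\sum_{j}[\lambda]_jz_j\qquad\forall\lambda\in\Lambda_k.\label{eq:inv}
\end{equation}
For $k=0$, this follows from \eqref{eq:lpa} for the roots and from $\theta_{(\lambda,j)}\leq z_j$.

Now suppose that $u_k$ satisfies \eqref{eq:ctrl}. For $i\in\mathcal{P}_k$, \eqref{eq:lpb} gives $z_i\leq[b_k(\bo)]_i$, so \eqref{eq:con} holds. For $\lambda\in\Lambda_{k+1}$, let $\tau$ attain the maximum that defines $z_\lambda$. Then \eqref{eq:row}, \eqref{eq:ctrl} and \eqref{eq:lpa} yield
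\begin{equation*}
h_\lambda^\top x_{k+1}\leq\theta_\tau\leq\sum_j[\lambda]_j\theta_{(\tau,j)}\leq\sum_j[\lambda]_jz_j.
\end{equation*}
This is \eqref{eq:inv} at time $k+1$.

\emph{Part II (Convex bounds):} Let a safe policy be given, with states $x_k$ and inputs $u_k$. Backwards in time, we define for $i\in\mathcal{I}_k$ and $\by\in\mathcal{Y}_k$
\begin{align*}
\beta_i(\bo)&=\begin{cases}[b_k(\bo)]_i&i\in\mathcal{P}_k,\\ \sum_j[\lambda]_j\zeta_j(\by_{k+1}(\bo))&i=\lambda\in\Lambda_{k+1},\end{cases}\\
\zeta_i(\by)&=\inf\{\beta_i(\bo)\,|\,\bo\in\bO,\ \by_k(\bo)=\by\}.
\end{align*}
We claim that $\zeta_i$ is real-valued and convex on $\mathcal{Y}_k$, and that
\begin{equation}
f_i^\top x_k+e_i^\top u_k\leq\zeta_i(\by_k)\qquad\forall\bo\in\bO.\label{eq:bound}
\end{equation}
Assume this for all later stages. Then $\beta_i$ is real-valued and convex. Furthermore, $f_i^\top x_k+e_i^\top u_k\leq\beta_i(\bo)$. For $i\in\mathcal{P}_k$, this is safety. For $i=\lambda$, it follows from \eqref{eq:row} by summing \eqref{eq:bound} at time $k+1$ with the weights $[\lambda]_j$, since $u_{k+1}$ cancels. The left-hand side depends on $\bo$ only through $\by_k$. Taking the infimum therefore gives \eqref{eq:bound}, and in particular $\zeta_i>-\infty$. Finally, $\zeta_i$ is convex, because it is the infimum of a convex function over the fibers of an affine map on a convex set. This proves the claim.

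Summing \eqref{eq:bound} at $k=0$ gives
\begin{equation}
h_\lambda^\top x_0\leq\sum_j[\lambda]_j\zeta_j\quad\text{on }\mathcal{Y}_0,\qquad\forall\lambda\in\Lambda_0.\label{eq:root}
\end{equation}

\emph{Part III (Necessity):} Forwards in time, we construct features such that $\theta_\tau\leq\zeta_i$ on $\mathcal{Y}_k$ whenever $\tau$ ends in $i\in\mathcal{I}_k$. Let $\tau$ end in $\lambda\in\Lambda_k$, and let $\theta_\tau$ be already defined. Regard it as an affine function of $\by_k$. Then
\begin{equation*}
\theta_\tau\leq\sum_j[\lambda]_j\zeta_j\quad\text{on }\mathcal{Y}_k.
\end{equation*}
For a root, this is \eqref{eq:root}. Otherwise it follows from $\theta_\tau\leq\zeta_\lambda(\by_{k-1}(\bo))\leq\beta_\lambda(\bo)$. Lemma~\ref{lem:split} provides affine functions $\theta_{(\tau,j)}\leq\zeta_j$ of $\by_k$ that satisfy \eqref{eq:lpa}. If $\tau$ ends in $i\in\mathcal{P}_k$, then $\theta_\tau\leq\zeta_i(\by_k(\bo))\leq[b_k(\bo)]_i$, which is \eqref{eq:lpb}. $\hfill\square$
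\end{pf}

The bound \eqref{eq:K} involves neither the environment nor $n_x$. For fixed $\nu$, $m_x$ and $N$, the existence of a safe nonlinear policy in a polytopic environment is thus decided in polynomial time.

\begin{rem}
Convexity of $\bO$ cannot be dropped. Let $N=1$, $y_0=w$ with $\|w\|_2\leq1$, and $\bo=(w,\|w\|_2^2)$. Impose $|u_0-\|w\|_2^2|\leq1/3$, which is affine in $\bo$. A safe policy exists. However, fewer than $\dim w$ features cannot distinguish $w=0$ from some unit vector.
\end{rem}

We next apply Theorem~\ref{thm:sep} to Problem \eqref{eq:ocp}. The following conditions correspond to those of \cite{Buschermoehle24}.

\begin{assum}\label{as:mpc}
Each $\bO_k$ is nonempty, and each trajectory in $\bO_{k+1}$ satisfies $(o(k),o_{0|k+1},\dots,o_{N-1|k+1})\in\bO_k$. There is a gain $\kappa$ such that, for all $x\in\mathcal{X}_f$ and all predicted final states $o_{N|k}$,
\begin{gather*}
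(A+B\kappa)x\in\mathcal{X}_f,\qquad(F+E\kappa)x+Go_{N|k}\leq g,\\
V_f((A+B\kappa)x)+\ell(x,\kappa x)\leq V_f(x).
\end{gather*}
Moreover, $\ell(x,u)\geq c\|x\|$ for some $c>0$.
\end{assum}

\begin{prop}\label{prop:mpc}
\emph{(Exact min-max MPC)} Let Assumptions~\ref{as:inp} and \ref{as:mpc} hold. Problem \eqref{eq:ocp} is equivalent to an LP of the form \eqref{eq:lp} with a number of features that is independent of the environment. If it is feasible at $k=0$, then it is feasible for all $k$, the closed loop satisfies the constraints, and $x(k)\to0$.
\end{prop}
\begin{pf}
Add an input $\eta_i$ with $\ell(x_{i|k},u_{i|k})\leq\eta_i\leq\bar\eta$, where $\bar\eta$ bounds $\ell$ along all admissible predictions. Add a state $\gamma_{i+1}=\gamma_i-\eta_i$ and the final rows $V_f(x_{N|k})\leq\gamma_N$ and $x_{N|k}\in\mathcal{X}_f$. Assumption~\ref{as:inp} still holds. The augmented plant has a safe policy if and only if some policy in \eqref{eq:ocp} has worst-case cost at most $\gamma_0$. Since \eqref{eq:lp} is linear in the initial state, minimizing $\gamma_0$ is an LP. Its minimum is attained whenever it is feasible, because $\gamma_0\geq0$.

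Let $\pi$ be optimal at time $k$. At time $k+1$, prepend $o(k)$ to the predicted trajectory, follow $\pi$ for $N-1$ steps, and then apply $\kappa x$. By Assumption~\ref{as:mpc}, this policy is feasible, and $J^*(k+1)\leq J^*(k)-\ell(x(k),u(k))$. Hence $c\sum_k\|x(k)\|\leq J^*(0)$. $\hfill\square$
\end{pf}

Since \eqref{eq:lp} is convex for each trajectory, the controller can also be learned without knowing $\bO$.

\begin{cor}
\emph{(Design from data)} Let Assumptions~\ref{as:env} and \ref{as:inp} hold, and suppose that a safe policy from $x_0$ exists. Draw $n+1$ independent trajectories from any distribution on $\bO$. Impose \eqref{eq:lp} on the first $n$ of them, and take the coefficients of least Euclidean norm. Then the controller \eqref{eq:ctrl} fails on the last trajectory with probability at most $(K(Nn_y+1)+1)/(n+1)$, taken over all samples.
\end{cor}
\begin{pf}
By Theorem~\ref{thm:sep}, the sampled program is always feasible, and the controller fails only on trajectories that violate \eqref{eq:lp}. In epigraph form, the program has a linear cost, a unique solution, and $d\leq K(Nn_y+1)+1$ variables. For such a convex program, a new sample violates the solution with probability at most $d/(n+1)$ \citep{Calafiore05}. $\hfill\square$
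\end{pf}

The separation principle does not rest on convexity of the plant. Consider any deterministic system with known initial state and a finite set $\mathcal{U}$ of $q\geq2$ inputs, such as motion primitives. For each input word $w=(u_0,\dots,u_k)$ with $k<N$, let $\mathcal{B}_{w,1},\dots,\mathcal{B}_{w,\nu}\subseteq\bO$ be compact convex sets, possibly empty. A policy is now called safe if $\bo\notin\mathcal{B}_{w,j}$ for all $\bo\in\bO$, all $j$ and all words $w$ that it generates on $\bo$. For example, $\mathcal{B}_{w,j}$ may contain the trajectories for which a convex robot, driven by $w$, touches a convex obstacle that is translated by an affine function of $\bo$.

We adapt the template as follows. Let $\Lambda_w=\prod_{u\in\mathcal{U}}\mathcal{I}_{wu}$ for words of length less than $N$, and $\Lambda_w=\emptyset$ for words of length $N$. For nonempty $w$, let $\mathcal{I}_w$ consist of $\Lambda_w$ and the rows $(w,1),\dots,(w,\nu)$. The support of a tuple $\lambda\in\Lambda_w$ is the set of its entries, each with weight one. Chains are defined as before. The roots are the tuples of the empty word, and they carry $\theta_{(\lambda)}=0$. We keep \eqref{eq:lpa} and replace \eqref{eq:lpb} by
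\begin{equation}
\theta_\tau\leq-1\ \text{ on }\mathcal{B}_{w,j}\qquad\text{if $\tau$ ends in }(w,j).\label{eq:lpo}
\end{equation}
A row or tuple is \emph{cleared} if $\theta_\tau\geq0$ for some chain $\tau$ that ends in it.

\begin{thm}\label{thm:obs}
\emph{(Collision avoidance)} In this setting, let $\bO$ be nonempty, compact and convex, and let the measurements be affine. A safe policy exists if and only if \eqref{eq:lpa} and \eqref{eq:lpo} are feasible. These conditions involve at most $(4\nu)^{q^N}$ features, and they form an LP if all sets are polytopes. Given a solution, it is always possible and safe to continue the word $w$ by an input $u$ for which all rows in $\mathcal{I}_{wu}$ are cleared.
\end{thm}
\begin{pf}
The count is that of Lemma~\ref{lem:size}.

\emph{Part I (Sufficiency):} Suppose that all tuples in $\Lambda_w$ are cleared, as is the case for the empty word. Assume that every $\mathcal{I}_{wu}$ contains a row $i_u$ that is not cleared. The tuple $(i_u)_{u\in\mathcal{U}}$ is cleared by some chain $\tau$, so $\sum_u\theta_{(\tau,i_u)}\geq0$ by \eqref{eq:lpa}. Then some $i_u$ is cleared, a contradiction. Hence a suitable input $u$ exists. It avoids all $\mathcal{B}_{wu,j}$ by \eqref{eq:lpo}, and all tuples in $\Lambda_{wu}$ are cleared.

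\emph{Part II (Necessity):} For $w$ of length $k+1$ and $i\in\mathcal{I}_w$, we define a compact convex set $\mathcal{D}_i\subseteq\mathcal{Y}_k$. For $i=(w,j)$, it is the image of $\mathcal{B}_{w,j}$ under $\by_k$. For a tuple $(i_u)_u$, it is the projection of $\bigcap_u\mathcal{D}_{i_u}\subseteq\mathcal{Y}_{k+1}$ onto $\mathcal{Y}_k$.

A safe policy never generates $w$ on a history in $\mathcal{D}_i$, $i\in\mathcal{I}_w$. For $i=(w,j)$, this follows from causality. For a tuple, it follows by backward induction: the history could be extended into $\bigcap_u\mathcal{D}_{i_u}$, where no next input is possible. For the same reason, $\bigcap_u\mathcal{D}_{i_u}=\emptyset$ for every root.

We now construct features with $\theta_\tau<0$ on $\mathcal{D}_i$ whenever $\tau$ ends in the row $i$. Let $\tau$ have stage $k-1$ and end in a tuple $(i_u)_u$. Then $\theta_\tau<0$ on the compact set $\bigcap_u\mathcal{D}_{i_u}\subseteq\mathcal{Y}_k$, which is empty for a root. Choose $\eta>0$ with $\theta_\tau+q\eta<0$ on this set. Let $\rho_u$ be the distance to $\mathcal{D}_{i_u}$, with $\rho_u\equiv1$ if that set is empty. The continuous function $\sum_u\rho_u$ is positive on the compact set $\mathcal{Y}_k\cap\{\theta_\tau+q\eta\geq0\}$. Hence, for large $t>0$,
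\begin{equation*}
\theta_\tau\leq\sum_u(t\rho_u-\eta)\quad\text{on }\mathcal{Y}_k.
\end{equation*}
Lemma~\ref{lem:split} gives features that satisfy \eqref{eq:lpa} and $\theta_{(\tau,i_u)}\leq-\eta$ on $\mathcal{D}_{i_u}$. Multiplying all features by one large constant gives \eqref{eq:lpo}. $\hfill\square$
\end{pf}

We return to linear plants and remove the dependence of \eqref{eq:K} on the length of the mission, which we now denote by $H$.

\begin{assum}\label{as:stab}
The plant is time-invariant and $(A,B)$ is stabilizable. There is $\bar x$ such that \eqref{eq:con}, for any $k$ and $\bo$, implies $\|x_k\|\leq\bar x$ and $\|Ax_k+Bu_k\|\leq\bar x$.
\end{assum}
Fix $\kappa$ such that $A+B\kappa$ is Schur stable, and fix $C\geq1$ with
\begin{equation}
C\geq2\bar x\sum_{i=0}^\infty\|(F+E\kappa)(A+B\kappa)^i\|.\label{eq:C}
\end{equation}

A \emph{stationary environment} is given by polytopes $\mathcal{O}\neq\emptyset$ and $\mathcal{R}\subseteq\mathcal{O}\times\mathcal{O}$ such that each $o\in\mathcal{O}$ has a successor $o^+$ with $(o,o^+)\in\mathcal{R}$. Its trajectories are all infinite sequences with $(o_k,o_{k+1})\in\mathcal{R}$, and $y_k=o_k$, $b_k=g-Go_k$. A margin is \emph{sustainable} if, for every $o_0\in\mathcal{O}$, some policy keeps it forever from some initial state.

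\begin{thm}\label{thm:long}
\emph{(Long and infinite missions)} Let Assumptions~\ref{as:inp} and \ref{as:stab} hold, and let $0<\delta\leq\min\{\varepsilon,1\}$. There is an algorithm with the following properties.

(I) Given $x_0$, a finite $H$ and a polytope $\bO$ that satisfies Assumption~\ref{as:env}, it either proves that no policy keeps the margin $\varepsilon$, or returns a controller that keeps the margin $\varepsilon-\delta$.

(II) Given a stationary environment, it either proves that $\varepsilon$ is not sustainable, or returns a controller that sustains $\varepsilon-\delta$. With one further LP, this controller can be started from any $(x_0,o_0)$ from which some policy keeps the margin $\varepsilon$.

The controller reads at most $2^{2^{O(1/\delta)}}$ features per step and is otherwise independent of the environment. The running time is $2^{2^{O(1/\delta)}}$ times a polynomial in the size of the data and, in (I), in $H$. The implied constants depend only on the plant and $\bar x$.
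\end{thm}
\begin{pf}
\emph{Part I (Windows):} Let $N=\lceil C/\delta\rceil$. For $t\geq1$, \emph{window} $t$ is the following problem. After measuring $\by_t$, choose a fictitious state $\xi_t$ with $\|\xi_t\|\leq\bar x$. Then control the plant causally from $\xi_t$ with margin $\varepsilon$ at the times $t,\dots,t+N-1$, or until the mission ends. Window $0$ is the same problem with $\xi_0=x_0$.

The choice of $\xi_t$ is an additional first stage with $A_0=0$ and $B_0=I$, whose measurement is the whole history. Each window is therefore an instance of Theorem~\ref{thm:sep} with at most $N+1$ stages, and with at most $\max\{m_x,n_x\}$ inputs and $\max\{\nu,2n_x\}$ constraints per stage. Its LP has $2^{2^{O(N)}}$ features. The bit length of the template entries grows at most by a constant factor per stage. Thus, all $H$ windows are solved in the stated time. If a policy keeps the margin $\varepsilon$, then its own states and inputs solve every window. An infeasible window hence proves that no such policy exists.

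In case (II), we solve a single window with a free initial state, over all trajectories of length $N$. Each of them extends to an infinite trajectory, so this window is feasible if $\varepsilon$ is sustainable. Applied to $o_t,\dots,o_{t+N-1}$, its solution solves window $t$ for every $t\geq1$. It also solves window $0$ if $x_0$ is the state that it selects. For any other pair $(x_0,o_0)$ as in the statement, window $0$ is feasible and is solved separately.

\emph{Part II (Averaging):} Suppose that all windows are feasible. The controller simulates $N$ copies of the plant. Copy $j\in\mathbb{Z}_{[1,N]}$ follows window $0$ at the times $0,\dots,j-1$. It is restarted at $t=j,j+N,\dots$ and then follows window $t$. Every copy keeps the margin $\varepsilon$. By linearity, so do the averages $\bar\xi_t$ and $\bar\mu_t$ of their states and inputs. Exactly one copy is restarted at each $t\geq1$, and its state has norm at most $\bar x$ before and after the restart. Hence
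\begin{equation*}
\bar\xi_{t+1}=A\bar\xi_t+B\bar\mu_t+d_t,\qquad\|d_t\|\leq2\bar x/N.
\end{equation*}
Apply $u_t=\bar\mu_t+\kappa\Delta_t$ with $\Delta_t=x_t-\bar\xi_t$. Then $\Delta_0=0$ and $\Delta_{t+1}=(A+B\kappa)\Delta_t-d_t$. By \eqref{eq:C}, $\|(F+E\kappa)\Delta_t\|\leq C/N\leq\delta$. Therefore,
\begin{align*}
Fx_t+Eu_t&=F\bar\xi_t+E\bar\mu_t+(F+E\kappa)\Delta_t\\
&\leq b_t(\bo)-(\varepsilon-\delta)\mathbf{1}.
\end{align*}
At each time, only the features of the $N$ active windows are read. $\hfill\square$
\end{pf}

With $\delta=\varepsilon\leq1$, Theorem~\ref{thm:long} returns a safe controller whenever the margin $\varepsilon$ can be kept, or sustained in case (II). We finally show that the two exponentials cannot be removed, whatever nonlinear controller follows the features.

\begin{thm}\label{thm:low}
\emph{(Lower bounds)} There are two fixed plants, with three and two states respectively, that satisfy Assumptions~\ref{as:inp} and \ref{as:stab} with $\bar x=2$ in the environments below and have the following properties.

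(I) For the first plant, let $r\geq1$ be an integer and $0<\varepsilon<1/(4r+8)$. There is a stationary environment in which $\varepsilon$ is sustainable, but no policy is safe for $r+2$ steps if its input $u_1$ depends on $o_1$ only through fewer than $\exp(2^{r-3})$ features. This holds for every $(x_0,o_0)$.

(II) For the second plant, it is NP-hard to distinguish stationary environments in which $\varepsilon$ is sustainable from those in which $0$ is not, even if $1/\varepsilon$ is logarithmic in the size $L$ of the data. Under the exponential time hypothesis, no algorithm does so in time $2^{2^{o(1/\varepsilon)}}L^{O(1)}$.
\end{thm}
\begin{pf}
\emph{Part I (Construction):} Let $M=2^r$. For $p,p'\in\mathbb{R}^M$, put $\sigma(p)=\|p\|_1/M$ and $d(p,p')=\sigma(p-p')$. For $j=1,2$, let $Z_jp$ be the $j$-th half of $p$ with every entry repeated twice, so that $\sigma(Z_1p)+\sigma(Z_2p)=2\sigma(p)$.

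The environment state is $o=(p,s_1,s_2,a,\phi)$ with $p\in[-1,1]^M$, $s_j\in[0,2]$ and $a\in[-1,1]$. The last component is a function $\phi:\{\pm1\}^M\to[-1,1]$ that is $1$-Lipschitz for $d$. These states form a polytope. The transitions are restricted only by
\begin{subequations}
\begin{align}
\|p^+-Z_jp\|&\leq s_j^+,&&j=1,2,\label{eq:t1}\\
|a^+-\phi(\alpha)|&\leq d(p,\alpha),&&\alpha\in\{\pm1\}^M.\label{eq:t2}
\end{align}
\end{subequations}
These are linear inequalities, since $d(p,\alpha)=1-\alpha^\top p/M$. Every state has a successor. Indeed, $s_j^+=2$ admits any $p^+$. The intervals in \eqref{eq:t2} and $[-1,1]$ intersect pairwise, so they have a common point $a^+$.

The plant is $x^+=u\in\mathbb{R}^3$. Write $\hat u=([u]_1+[u]_2)/2$, and define $\hat x$ likewise. The constraints are $\|x\|\leq2$, $\|u\|\leq2$ and
\begin{subequations}
\begin{align}
\hat u&\leq[x]_j+s_j+\varepsilon,\qquad j=1,2,\label{eq:c1}\\
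|\mathbf{1}^\top p|/M&\leq\hat u+\varepsilon,\label{eq:c2}\\
|[x]_3-a|+\hat x&\leq1+\varepsilon.\label{eq:c3}
\end{align}
\end{subequations}
Only their right-hand sides $b_k$ depend on $r$ and $\varepsilon$.

Start from $x_0=(\sigma(p_0),\sigma(p_0),a_0)$ and apply
\begin{equation*}
u=\big(\sigma(Z_1p),\,\sigma(Z_2p),\,\phi(\operatorname{sign}p)\big),
\end{equation*}
with $\operatorname{sign}0=1$. Then $\hat u=\sigma(p)$. By \eqref{eq:t1}, $\sigma(p^+)\leq\sigma(Z_jp)+s_j^+$. By \eqref{eq:t2}, $|a^+-\phi(\operatorname{sign}p)|\leq1-\sigma(p)$. Also $|\mathbf{1}^\top p|/M\leq\sigma(p)$. Hence all constraints hold with margin $\varepsilon$.

\emph{Part II (Forced inputs):} Consider any policy that is safe at the times $0,\dots,r+1$. Let $i\in\mathbb{Z}_{[0,r]}$ and $k\leq r+1-i$. We claim that if $p_k$ is constant on each of $2^i$ consecutive blocks of equal length, then
\begin{equation}
\hat u_k\geq\sigma(p_k)-(i+1)\varepsilon.\label{eq:forced}
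\end{equation}
For $i=0$, this is \eqref{eq:c2}. For $i\geq1$ and either $j$, the environment can move to $p_{k+1}=Z_jp_k$ with $s_j=0$. This vector is constant on $2^{i-1}$ blocks. By \eqref{eq:c1} at time $k+1$ and induction,
\begin{equation*}
[u_k]_j\geq\hat u_{k+1}-\varepsilon\geq\sigma(Z_jp_k)-(i+1)\varepsilon.
\end{equation*}
Averaging over $j$ proves the claim.

If $p_1=\alpha\in\{\pm1\}^M$, then \eqref{eq:t2} forces $a_2=\phi_1(\alpha)$. Now \eqref{eq:forced} with $i=r$ and \eqref{eq:c3} at time $2$ give
\begin{equation}
|[u_1]_3-\phi_1(\alpha)|\leq(r+2)\varepsilon<1/4.\label{eq:read}
\end{equation}

\emph{Part III (Counting features):} Let $\mathcal{C}\subseteq\{\pm1\}^M$ be a maximal set with pairwise distances $d\geq1/2$. The open balls of radius $1/2$ around its points cover $\{\pm1\}^M$. By Hoeffding's inequality, each contains at most a fraction $e^{-M/8}$ of all points. Thus $|\mathcal{C}|\geq\exp(2^{r-3})$. Consider the functions
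\begin{equation*}
\phi=\sum_{\alpha\in\mathcal{C}}c_\alpha\max\{0,\,1/4-d(\cdot,\alpha)\},\qquad\|c\|\leq1.
\end{equation*}
The summands have disjoint supports, and $\phi(\alpha)=c_\alpha/4$ on $\mathcal{C}$. Each $\phi$ is $1$-Lipschitz. For points $\beta,\beta'$ in the supports around different centers $\alpha,\alpha'$, this follows from
\begin{equation*}
|\phi(\beta)|+|\phi(\beta')|\leq\tfrac12-d(\beta,\alpha)-d(\beta',\alpha')\leq d(\beta,\beta'),
\end{equation*}
and the other cases are immediate.

Fix $o_0$ and fewer than $|\mathcal{C}|$ features. Their linear parts all vanish on the direction $\phi$ for some $c$ with $\|c\|=1$. Choose $\alpha$ with $|c_\alpha|=1$ and an admissible $a_1$. The two states $o_1=(\alpha,2,2,a_1,\pm\phi)$ are successors of $o_0$ and have the same features. By \eqref{eq:read}, they require inputs $[u_1]_3$ of opposite signs. This proves (I).

\emph{Part IV (Hardness):} For some constant $\eta>0$, it is NP-hard to distinguish, given $\gamma$ and a multigraph, whether the largest cut contains at most a fraction $\gamma$ or at least a fraction $\gamma+\eta$ of the edges \citep{Hastad01}. Adding loops, which at worst halves $\eta$, we may assume that there are $M=2^r$ edges with $r\geq1$. For a vector $v$ with entries in $[-1,1]$ indexed by the vertices, let $Dv$ have the entry $([v]_i-[v]_j)/2$ at the edge $ij$. By convexity, $\max_v\sigma(Dv)$ is the largest cut fraction.

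Delete $[x]_3$, $[u]_3$, $a$, $\phi$ and \eqref{eq:t2}. Add environment states $v$ and $s_3$ with $\|p-Dv\|\leq s_3\leq2$, and replace \eqref{eq:c3} by $\hat u\leq\gamma+s_3+\varepsilon$. Let $\varepsilon=\eta/(r+3)$. In the first case, $\sigma(p)\leq\gamma+s_3$ always holds, so the policy of Part~I sustains $\varepsilon$. In the second case, let $v_0$ be a largest cut, $p_0=Dv_0$ and $s_3=0$. By \eqref{eq:forced}, a safe policy would satisfy $\gamma+\eta-(r+1)\varepsilon\leq\hat u_0\leq\gamma+\varepsilon$, which is false.

Starting from a 3-SAT formula with $n$ variables, this reduction gives $L=n^{O(1)}$ and $1/\varepsilon=\Theta(\log n)$. An algorithm as in (II) would decide the formula in time $2^{n^{o(1)}}$, contrary to the exponential time hypothesis \citep{Impagliazzo01}. $\hfill\square$
\end{pf}

Taking $N=r+2$ in (I) shows that the bound \eqref{eq:K} must be doubly exponential in $N$. Taking $r$ of order $1/\varepsilon$ shows the same for Theorem~\ref{thm:long} with $\delta=\varepsilon$.

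\section{Analytical example}\label{sec:ex}
A vehicle straddles two lanes and has to stay in the gaps of both. In a moving frame and after subtracting safety distances, let $[o]_1,[o]_2$ be the positions of the two followers and $[o]_3,[o]_4$ those of the two leaders. We assume that the gaps overlap and move slowly, i.e.,
\begin{gather*}
o\in[0,1]^4,\qquad\max\{[o]_1,[o]_2\}\leq\min\{[o]_3,[o]_4\},\\
\|o^+-o\|\leq1/n
\end{gather*}
for an integer $n\geq7$. The vehicle obeys $x^+=x+u$ with $|u|\leq1/n$, and we require
\begin{equation*}
\max\{[o]_1,[o]_2\}-1/n\leq x\leq\min\{[o]_3,[o]_4\}+1/n.
\end{equation*}
Let $x_0=0$ and $o_0=0$, and let $o_k$ be measured. The constraint sets for $o=0$ and $o=\mathbf{1}$ are disjoint, and both can occur at every time $k\geq n$. Hence no fixed terminal region is admissible for such horizons.

Affine environment feedback fails for every $N>n$, even without terminal and input constraints. To see this, consider trajectories with $o_k=(k/n)w$ for $k\leq n$. Under an affine policy, $x_n=\psi(w)$ is affine in $w$. Writing the entries of $w$ as a string, we have
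\begin{align*}
\psi(1111)={}&\psi(1011)+\psi(0111)\\
&-\psi(0010)-\psi(0001)+\psi(0000).
\end{align*}
The constraints bound the left-hand side above by $1+1/n$ and the right-hand side below by $2-5/n$. This is impossible for $n\geq7$.

In contrast, the policy $x_{k+1}=\max\{[o_k]_1,[o_k]_2\}$ is safe forever. By Theorem~\ref{thm:sep}, the LP \eqref{eq:lp} is therefore feasible for every $N$. Its template is much smaller than \eqref{eq:K}. After scaling, $h_\lambda\in\{-1,0,1\}$. A combination with $h_\lambda=\pm1$ is either a state constraint or pairs such a combination of the next stage with an input bound, so there are $O(N)$ of them per stage. Pairs of opposite sign add $O(N^2)$ combinations with $h_\lambda=0$ per stage, which are passed on unchanged. This gives $O(N^3)$ roots with $O(N)$ chains each. Hence $K=O(N^4)$, for any convex model of the four vehicles.

\section{Conclusion}
We showed that safe control in a convex, non-reacting environment separates into affine filtering and a nonlinear controller that is independent of the environment. For linear plants with bounded inputs and polytopic predictions, the filters are computed by linear programming, without loss on finite horizons. For stabilizable plants with bounded constraints, an arbitrarily small loss of margin suffices for long missions and, in stationary environments, for infinite ones. The effort is polynomial in the size of the environment but doubly exponential in the horizon or the inverse loss. The full template is thus practical only for short horizons or for plants with special structure, and the lower bounds show that no general method needs substantially fewer affine features.

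\appendix
\section{Proof of Lemma~\ref{lem:split}}
\begin{pf}
For $q=1$, take $\theta_1=\theta/c_1$. For $q>1$, let $\varphi=c_1\zeta_1$ and $\psi=\theta-\sum_{j>1}c_j\zeta_j$. Then $\varphi$ is convex, $\psi$ is concave, and $\psi\leq\varphi$ on $\mathcal{Y}$. It suffices to find an affine function $a$ with $\psi\leq a\leq\varphi$ on $\mathcal{Y}$. Indeed, we then set $\theta_1=a/c_1$ and apply induction to $\theta-a$.

Passing to the affine hull, we may assume that $\mathcal{Y}$ lies in no hyperplane. The subsets $\{t>\varphi(y)\}$ and $\{t\leq\psi(y)\}$ of $\mathcal{Y}\times\mathbb{R}$ are nonempty, convex and disjoint. Hence there are $(w,w_0)\neq0$ and $\gamma$ such that $w^\top y+w_0t\geq\gamma$ on the first set and $w^\top y+w_0t\leq\gamma$ on the second. Letting $t\to\infty$ shows $w_0\geq0$. If $w_0=0$, then $w\neq0$ and $w^\top y=\gamma$ on $\mathcal{Y}$, which we have excluded. Thus $w_0>0$, and $a(y)=(\gamma-w^\top y)/w_0$ has the required property. $\hfill\square$
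\end{pf}
\end{document}
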